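\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}

\title{A Short Proof of the Implicit Bias of Gradient Descent\\ for ReLU and Leaky ReLU Networks on Nearly-orthogonal Data}
\author{Claude}
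\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent often produces networks of low effective rank without any explicit regularization. Kou, Chen and Gu (2023) proved this for two-layer networks trained with the logistic loss on nearly-orthogonal data: the stable rank tends to $1$ for leaky ReLU and is asymptotically bounded by a constant for ReLU. They also showed that the weights grow like $\log t$, the loss decays like $1/t$, and the normalized margins become equal. We give a short, self-contained proof of these results. One induction, common to both activations, shows that the exponential of every margin grows linearly in time, and the rest is telescoping and linear algebra. The argument also gives more. For leaky ReLU it proves convergence in direction, which the original theorem takes as an assumption. For ReLU it bounds the limiting stable rank by $3$, however unbalanced the two classes are.
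\end{abstract}

\section{Introduction}

An over-parameterized network can fit its training set in many ways, and the training algorithm decides which fit is found. This preference, called implicit bias, is well understood for gradient flow on homogeneous networks, where it takes the form of margin maximization \citep{lyu2020,ji2020}. Gradient descent with a non-smooth activation is harder to analyze, because a single step can cross a kink and the usual descent inequality fails.

\citet{kou2023} overcame this difficulty for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. They expand each neuron in the training inputs and follow all the coefficients through two stages of training, once for each activation. A further induction then controls the margins. The conclusions are much simpler than this analysis, which suggests the following question:
\begin{center}
\emph{Can the implicit bias be derived directly from the growth of the margins?}
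\end{center}
We show that it can. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove both main theorems of \citet{kou2023} from one lemma, which traps the exponential of each margin between two linear functions of time. Its proof is a one-step induction that covers both activations and all $t\ge0$.
\item For leaky ReLU networks we obtain $\Wb^{(t)}=\Wb^*\log t+O(1)$, where $\Wb^*$ is a Karush--Kuhn--Tucker (KKT) point of the max-margin problem. The stable rank is $1+O(1/\log^2t)$.
\item For ReLU networks we bound the limiting stable rank by $3$, and by any number above $2$ if the constant in the assumptions is large enough. We also point out a degenerate case, a label with no examples, that must be excluded from the original statement.
\end{itemize}

\section{Related Work}

\paragraph{Implicit bias in neural networks.}
\citet{frei2023} characterized the KKT points, and hence the limit of gradient flow, for leaky ReLU networks on nearly-orthogonal data. They also bounded the stable rank along gradient descent for a smoothed activation. After \citet{kou2023}, the closest work we know is \citet{hashimoto2026}, who proved directional convergence of gradient descent for leaky ReLU networks. That result concerns the exponential loss and an initialization so small that one step fixes all activations. Its proof rewrites the network as a linear model and applies a theorem of \citet{soudry2018}. We use the same linear model, whose antecedent is the neural agreement regime of \citet{sarussi2021}, but we do not need a convergence theorem for it.

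\paragraph{Loss ratio bounds and benign overfitting.}
Analyses of nearly-orthogonal data usually show that the loss derivatives of all examples stay comparable \citep{chatterji2021,frei2022,xu2023}. We need such a bound too. Our one-step estimate of the margin, and the observation that an active neuron of the correct class stays active, follow \citet[Appendix~G]{kou2023}. It is also familiar that a recursion $x_{t+1}-x_t\asymp e^{-x_t}$ makes $e^{x_t}$ grow linearly; see the comparison lemmas of \citet[Appendix~H]{kou2023} and \citet{meng2024}. Our simplification is to make this linear growth the induction hypothesis itself, and to deduce everything about the weights from it.

\section{Preliminaries}

This section fixes the notation, the model and the algorithm. The setting is that of \citet{kou2023}.

\paragraph{Notation.}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ for the all-ones vector. The stable rank of a matrix $\Wb$ is $\|\Wb\|_F^2/\|\Wb\|_2^2$. For a quantity $u^{(t)}$ we put $\Delta u^{(t)}=u^{(t+1)}-u^{(t)}$, and we drop the time index when it is clear. As in \citet{kou2023}, the rates $O,\Omega,\Theta$ record only the dependence on $t\to\infty$.

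\paragraph{Two-layer fully connected neural network.}
For $j\in\{\pm1\}$, let $\Wb_j\in\RR^{m\times d}$ have rows $\wb_{j,1},\dots,\wb_{j,m}$, and let $\Wb$ stack the two matrices. The network is
\[
f(\Wb,\xb)=F_{+1}(\Wb_{+1},\xb)-F_{-1}(\Wb_{-1},\xb),\qquad
F_j(\Wb_j,\xb)=\frac1m\sum_{r=1}^m\sigma(\la\wb_{j,r},\xb\ra),
\]
where $\sigma(z)=\max\{\gamma z,z\}$, with $\gamma\in(0,1)$ for leaky ReLU and $\gamma=0$ for ReLU. By convention $\sigma'(0)=1$. To treat the two activations together, we put
\[
\kappa=\gamma\quad\text{for leaky ReLU},\qquad \kappa=1\quad\text{for ReLU}.
\]

\paragraph{Gradient descent.}
The data are $(\xb_i,y_i)\in\RR^d\times\{\pm1\}$, $i\in[n]$, and the training loss is
$L_S(\Wb)=\frac1n\sum_i\log(1+e^{-y_if(\Wb,\xb_i)})$.
The entries of $\Wb^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables, and the learning rate is $\eta>0$. Define
\[
z_i^{(t)}=y_if(\Wb^{(t)},\xb_i),\qquad g_i^{(t)}=\frac1{1+e^{z_i^{(t)}}},\qquad h=\frac{\eta}{nm}.
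\]
Thus $z_i$ is the margin of example $i$, and one step of gradient descent is
\begin{equation}\label{eq:gd}
\Delta\wb_{j,r}=h\sum_{k=1}^n g_k\,\sigma'(\la\wb_{j,r},\xb_k\ra)\,jy_k\xb_k .
\end{equation}

\section{Main Results}

Let $R_{\min}=\min_i\|\xb_i\|_2>0$, $R_{\max}=\max_i\|\xb_i\|_2$, $R=R_{\max}/R_{\min}$ and $p=\max_{i\ne k}|\la\xb_i,\xb_k\ra|$, with $p=0$ if $n=1$. Fix $\delta\in(0,1)$ and $C\ge2700$. Both theorems assume
\begin{equation}\label{eq:cond}
R_{\min}^2\ge CR^2\kappa^{-3}np,\qquad
\eta\le\frac{nm}{CR_{\max}^2},\qquad
\sigma_0\le\frac1{CR_{\max}\sqrt{\log(mn/\delta)}} .
\end{equation}

\begin{theorem}[Leaky ReLU Networks]\label{thm:leaky}
Let $\gamma\in(0,1)$ and assume \eqref{eq:cond}. With probability at least $1-\delta$, the following hold.
\begin{itemize}[leftmargin=*]
\item Every neuron satisfies $\|\wb_{j,r}^{(t)}\|_2=\Theta(\log t)$.
\item For both $j\in\{\pm1\}$, we have $\|\Wb_j^{(t)}\|_F^2/\|\Wb_j^{(t)}\|_2^2=1+O(1/\log^2t)$.
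\item The normalized margins become equal: for all $i,k\in[n]$,
\begin{equation}\label{eq:equal}
\big|y_if(\Wb^{(t)}/\|\Wb^{(t)}\|_F,\xb_i)-y_kf(\Wb^{(t)}/\|\Wb^{(t)}\|_F,\xb_k)\big|=O(1/\log t).
\end{equation}
Moreover $\Wb^{(t)}=\Wb^*\log t+O(1)$, where $\Wb^*$ is a KKT point of
\begin{equation}\label{eq:mm}
\min_{\Wb}\ \tfrac12\|\Wb\|_F^2\quad\text{subject to}\quad y_if(\Wb,\xb_i)\ge1\ \text{ for all }i\in[n].
\end{equation}
In particular, $\Wb^{(t)}/\|\Wb^{(t)}\|_F\to\Wb^*/\|\Wb^*\|_F$.
\item The loss satisfies $L_S(\Wb^{(t)})=\Theta(1/t)$.
\end{itemize}
\end{theorem}

\begin{remark}
This contains Theorem~4.1 of \citet{kou2023}. That theorem has $\gamma^{-4}$ in place of $\gamma^{-3}$, and an extra factor $\gamma$ in the bound on $\sigma_0$. It gives the rate $O(1/\log t)$ for the stable rank, and it obtains the KKT property under the assumption that the direction converges.
\end{remark}

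\begin{theorem}[ReLU Networks]\label{thm:relu}
Let $\gamma=0$, and assume \eqref{eq:cond} and $m\ge C\log(n/\delta)$. With probability at least $1-\delta$, the following hold, where $j$ is any label that occurs in the training set.
\begin{itemize}[leftmargin=*]
\item Both $\|\Wb_j^{(t)}\|_F$ and $\|\Wb_j^{(t)}\|_2$ are $\Theta(\log t)$.
\item The stable rank obeys $\limsup_{t\to\infty}\|\Wb_j^{(t)}\|_F^2/\|\Wb_j^{(t)}\|_2^2\le3$.
\item The normalized margins satisfy \eqref{eq:equal} for all $i,k\in[n]$.
\item The loss satisfies $L_S(\Wb^{(t)})=\Theta(1/t)$.
\end{itemize}
\end{theorem}

\begin{remark}
This is Theorem~4.3 of \citet{kou2023}, with an explicit constant that does not depend on $R$. Their statement tacitly assumes that both labels occur. For an absent label the first two conclusions are false in general (Remark~\ref{rem:absent}). The constant $3$ can be brought arbitrarily close to $2$ by enlarging $C$ (Remark~\ref{rem:two}), which matches their example with orthogonal inputs.
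\end{remark}

\paragraph{Comparison with previous work.}
The proof of \citet{kou2023} has three inductive parts: a two-stage ``automatic balance'' analysis of the coefficients for leaky ReLU (their Appendix~C), another for ReLU (Appendix~E), and a case analysis of pairwise margin differences (Appendix~G). These rest on auxiliary comparison lemmas (Appendix~H). Lemma~\ref{lem:key} below replaces all of them. For the ReLU stable rank they also show that the coefficients of the opposite class are small, and they use that the classes have comparable sizes. In our proof the opposite class contributes a term of favorable sign, which is dropped. Beyond linear algebra, we use only Hoeffding's inequality and a Gaussian tail bound to prove the two theorems.

\section{Overview of Proof Techniques}

We state the key lemma here and explain how it is used. Complete proofs are in the appendix.

\subsection{Analysis of Margin and Training Loss}

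\begin{definition}\label{def:main}
For a neuron $(j,r)$ and an example $i$, let
\[
a_{j,r,i}=jy_i\la\wb_{j,r},\xb_i\ra,\qquad q_i=hg_i\|\xb_i\|_2^2 .
\]
For leaky ReLU, let $\cA_i$ be the set of all $2m$ neurons. For ReLU, let $\cA_i=\{(y_i,r):\la\wb_{y_i,r}^{(0)},\xb_i\ra\ge0\}$.
\end{definition}

The margin $z_i$ is a nondecreasing function of each signed preactivation $a_{j,r,i}$. Example $i$ adds $q_i\sigma'(\la\wb_{j,r},\xb_i\ra)$ to this preactivation in one step, and we will see that the factor $\sigma'$ stays at least $\kappa$ on $\cA_i$. From the initialization we need only
\begin{equation}\label{eq:init}
|z_i^{(0)}|\le\tfrac12\quad\text{and}\quad|\cA_i|\ge0.4m\qquad\text{for all }i\in[n].
\end{equation}
Lemma~\ref{lem:init} shows that this has probability at least $1-\delta$. The rest of the argument is deterministic.

\begin{lemma}[Linear growth]\label{lem:key}
Assume \eqref{eq:cond} and \eqref{eq:init}, and let $A=\kappa^2hR_{\min}^2/9$ and $B=6hR_{\max}^2$. For all $t\ge0$ and $i\in[n]$,
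\begin{equation}\label{eq:linear}
\tfrac12+At\le e^{z_i^{(t)}}\le2+Bt,
\end{equation}
and
\begin{equation}\label{eq:drift}
\Delta a_{j,r,i}^{(t)}\ge
\begin{cases}
0.98\,\kappa\,q_i^{(t)}&\text{if }(j,r)\in\cA_i,\\
-0.02\,\kappa\,q_i^{(t)}&\text{otherwise.}
\end{cases}
\end{equation}
\end{lemma}

The bound \eqref{eq:linear} reproduces itself. It makes all the $g_i$ comparable, so by near-orthogonality each margin is driven by its own example and $\Delta z_i$ is of order $q_i$. The factor $e^{z_i}$ in $\Delta e^{z_i}\approx e^{z_i}\Delta z_i$ then cancels the decay of $q_i$. Summing over time gives the following consequences.

\begin{corollary}\label{cor:rates}
Assume \eqref{eq:cond} and \eqref{eq:init}. Then:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $z_i^{(t)}=\log t+O(1)$ for all $i$, and $L_S(\Wb^{(t)})=\Theta(1/t)$;
\item $\|\Delta\Wb^{(t)}\|_F=O(1/t)$ and $\|\Wb^{(t)}\|_F=O(\log t)$;
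\item if $(j,r)\in\cA_i$, then $\liminf_t a_{j,r,i}^{(t)}/\log t>0$ and $\|\wb_{j,r}^{(t)}\|_2=\Theta(\log t)$;
\item the normalized margins satisfy \eqref{eq:equal}.
\end{enumerate}
\end{corollary}

\subsection{Analysis of Stable Rank}

For leaky ReLU, part (c) makes every $a_{j,r,i}$ positive from some time on. After that time all rows of $\Wb_j$ receive the same update, as \citet{kou2023} observed, so $\Wb_j$ is a fixed matrix plus a matrix of rank one. The margins are then linear in $\Wb$, and part (a) becomes an $n\times n$ linear system that determines $\Wb^{(t)}$ up to $O(1)$.

For ReLU we do not determine the activation pattern. We compute the growth of $\|\Wb_j\|_F^2$ by Euler's identity, a standard device for homogeneous networks \citep{lyu2020}. Only examples with label $j$ contribute positively to first order, and their contribution telescopes to at most a constant times $m\|\bar\wb_j\|_2^2$, where $\bar\wb_j$ is the mean of the rows. This last quantity is at most $\|\Wb_j\|_2^2$. Bounding the spectral norm from below by a single test direction follows \citet{frei2023} and \citet{kou2023}.

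\section{Conclusion and Future Work}

On nearly-orthogonal data, the linear growth of the exponentiated margins can be proved directly by induction. The same induction yields the loss rate, the norm growth, the equal margins and the low stable rank for both activations. Our argument does not decide whether ReLU networks converge in direction, since it gives no final activation pattern for the neurons outside $\cA_i$. Describing these neurons is a natural next step.

\appendix

\section{Preliminary Lemma}

\begin{lemma}\label{lem:init}
Under the assumptions of either theorem, \eqref{eq:init} holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
For fixed $r$ and $i$, the pair $(\la\wb_{j,r}^{(0)},\xb_i\ra)_{j=\pm1}$ is a centered isotropic Gaussian vector in the plane. Its length exceeds $1/4$ with probability
\[
\exp\big(-1/(32\sigma_0^2\|\xb_i\|_2^2)\big)\le\big(\delta/(mn)\big)^3 .
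\]
So, except with probability $\delta^3/n^2$, all $mn$ lengths are at most $1/4$, and then all $|z_i^{(0)}|\le1/2$. This proves the lemma for leaky ReLU, where $|\cA_i|=2m$.

For ReLU, $|\cA_i|$ is binomial with parameters $m$ and $1/2$. By Hoeffding's inequality, all $|\cA_i|\ge0.4m$ except with probability $ne^{-m/50}\le\delta^3/n^2$. The two failure probabilities sum to at most $\delta$, unless $n=1$ and $\delta>2/3$. In that case the two events are independent, as one depends on the magnitudes and the other on the signs of $2m$ independent centered Gaussians. The second has probability at least $1/2$ by symmetry, so both hold with probability at least $(1-\delta^3)/2\ge1-\delta$.
\end{proof}

From now on we assume \eqref{eq:cond} and \eqref{eq:init}.

\section{Margin Results and Loss Convergence}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By \eqref{eq:init}, the bound \eqref{eq:linear} holds at time $0$. Suppose that it holds at time $t$, and that \eqref{eq:drift} holds at all earlier times. We prove \eqref{eq:drift} at time $t$ and \eqref{eq:linear} at time $t+1$.

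\emph{Preactivations.} Since $B/A\ge2$, for all $i,k$ we have
\[
\frac{g_k}{g_i}=\frac{1+e^{z_i}}{1+e^{z_k}}\le\frac{3+Bt}{3/2+At}\le\frac BA=\frac{54R^2}{\kappa^2}.
\]
Take the inner product of \eqref{eq:gd} with $jy_i\xb_i$ and separate the term $k=i$. By \eqref{eq:cond},
\begin{equation}\label{eq:step}
\Delta a_{j,r,i}=q_i\big(\sigma'(\la\wb_{j,r},\xb_i\ra)+\xi_{j,r,i}\big),\qquad
|\xi_{j,r,i}|\le\frac{np}{R_{\min}^2}\cdot\frac{54R^2}{\kappa^2}\le\frac{54\kappa}{C}\le0.02\kappa .
\end{equation}
The value of $\sigma'$ here lies in $[0,1]$, and it is at least $\kappa$ when $(j,r)\in\cA_i$. For leaky ReLU the latter is immediate. For ReLU it holds because $\la\wb_{j,r},\xb_i\ra=a_{j,r,i}$ was nonnegative at time $0$ and, by \eqref{eq:drift}, has not decreased since. This proves \eqref{eq:drift} at time $t$, and also gives $\Delta a_{j,r,i}\le1.02q_i$.

\emph{Margins.} We have $z_i=\frac1m\sum_{j,r}jy_i\,\sigma(jy_ia_{j,r,i})$. Each of the $2m$ summands is a continuous, piecewise linear function of $a_{j,r,i}$ with slopes in $[\gamma,1]$. Hence $\Delta z_i\le2.04q_i$. For leaky ReLU, \eqref{eq:drift} gives $\Delta z_i\ge1.96\gamma^2q_i$. For ReLU, the summands indexed by $\cA_i$ remain on the piece of slope $1$, so $\Delta z_i\ge(0.4\cdot0.98-2\cdot0.02)q_i$. Since $q_i\le hR_{\max}^2\le1/C$, in both cases
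\begin{equation}\label{eq:dz}
\kappa^2q_i/3\le\Delta z_i\le3q_i\le1 .
\end{equation}

\emph{Exponentials.} Since $e^{z_i}\ge1/2$,
\[
e^{z_i}q_i=h\|\xb_i\|_2^2\,\frac{e^{z_i}}{1+e^{z_i}}\in\big[hR_{\min}^2/3,\ hR_{\max}^2\big].
\]
Now write $\Delta e^{z_i}=e^{z_i}(e^{\Delta z_i}-1)$, and use \eqref{eq:dz} with $u\le e^u-1\le2u$ for $u\in[0,1]$:
\[
A\le\kappa^2e^{z_i}q_i/3\le\Delta e^{z_i}\le6e^{z_i}q_i\le B .
\]
This gives \eqref{eq:linear} at time $t+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
By \eqref{eq:linear}, $e^{z_i}=\Theta(t)$. This gives (a), and shows that $g_i$ and $q_i$ are $\Theta(1/t)$. Then \eqref{eq:gd} gives $\|\Delta\Wb\|_F=O(1/t)$, and summing over time gives (b). Summing \eqref{eq:drift} gives the first claim of (c). The second follows from (b) and $a_{j,r,i}\le R_{\max}\|\wb_{j,r}\|_2$. In particular $\|\Wb\|_F=\Theta(\log t)$, as $\cA_i$ is nonempty. By homogeneity, the left side of \eqref{eq:equal} equals $|z_i-z_k|/\|\Wb\|_F$, so (d) follows from (a).
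\end{proof}

\section{Stable Rank and Limit Direction of Leaky ReLU Network}

\begin{proof}[Proof of Theorem~\ref{thm:leaky}]
Every neuron belongs to every $\cA_i$. So Corollary~\ref{cor:rates} gives the norm growth, the loss rate and \eqref{eq:equal}. By part (c), there is a time $T$ such that for all $t\ge T$ the iterate $\Wb^{(t)}$ lies in the open cone
\[
\cU=\{\Wb:\ jy_i\la\wb_{j,r},\xb_i\ra>0\text{ for all }j,r,i\}.
\]
On $\cU$ we have $y_if(\Wb,\xb_i)=\la\bPhi_i,\Wb\ra$, where row $(j,r)$ of $\bPhi_i\in\RR^{2m\times d}$ is $\xb_i/m$ if $j=y_i$ and $-\gamma\xb_i/m$ otherwise. Therefore $\Delta\Wb=\frac\eta n\sum_ig_i\bPhi_i$ for $t\ge T$, and
\begin{equation}\label{eq:affine}
\Wb^{(t)}=\Wb^{(T)}+\sum_{i=1}^nc_i^{(t)}\bPhi_i\qquad\text{with }c_i^{(t)}\ge0 .
\end{equation}

\emph{Stable rank.} Let $\Pb=\one\one^\top/m$, an orthogonal projection of rank one. By \eqref{eq:affine}, the rows of $\Wb_j^{(t)}-\Wb_j^{(T)}$ are all equal, so $(\mathbf I-\Pb)\Wb_j^{(t)}=(\mathbf I-\Pb)\Wb_j^{(T)}$. Hence
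\[
\|\Wb_j^{(t)}\|_2^2\le\|\Wb_j^{(t)}\|_F^2
=\|\Pb\Wb_j^{(t)}\|_F^2+\|(\mathbf I-\Pb)\Wb_j^{(T)}\|_F^2
\le\|\Wb_j^{(t)}\|_2^2+O(1).
\]
Dividing by $\|\Wb_j^{(t)}\|_2^2\ge\|\wb_{j,1}^{(t)}\|_2^2=\Theta(\log^2t)$ proves the second item.

\emph{Limit direction.} By \eqref{eq:cond}, the Gram matrix of the $\xb_i$ is strictly diagonally dominant, so the $\xb_i$ are linearly independent. The first row of $\bPhi_i$ is a nonzero multiple of $\xb_i$, so the Gram matrix $\Kb$ of the $\bPhi_i$ is invertible. Pairing \eqref{eq:affine} with each $\bPhi_k$ and using Corollary~\ref{cor:rates}(a) gives
\[
\Kb\mathbf c^{(t)}=\one\log t+O(1).
\]
Thus $\mathbf c^{(t)}=\boldsymbol\lambda\log t+O(1)$ with $\boldsymbol\lambda=\Kb^{-1}\one$, and $\boldsymbol\lambda\ge0$ because $\mathbf c^{(t)}\ge0$. Putting $\Wb^*=\sum_i\lambda_i\bPhi_i$, we get $\Wb^{(t)}=\Wb^*\log t+O(1)$.

Corollary~\ref{cor:rates}(c) now shows that $\Wb^*\in\cU$. So each constraint function in \eqref{eq:mm} is differentiable at $\Wb^*$, with gradient $\bPhi_i$, and
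\[
y_if(\Wb^*,\xb_i)=(\Kb\boldsymbol\lambda)_i=1,\qquad
\Wb^*=\sum_{i=1}^n\lambda_i\,y_i\nabla_{\Wb}f(\Wb^*,\xb_i),\qquad\lambda_i\ge0 .
\]
These are the KKT conditions, with every constraint tight.
\end{proof}

\section{Stable Rank of ReLU Network}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Corollary~\ref{cor:rates} gives the last two items. Let $I_j=\{i:y_i=j\}$, which is nonempty. For $i\in I_j$, the nonempty set $\cA_i$ consists of rows of $\Wb_j$. So parts (b) and (c) of the corollary give the first item.

For the stable rank, expand the square in \eqref{eq:gd}, and use $z\sigma'(z)=\sigma(z)$ and $F_j\ge0$:
\begin{align}
\Delta\|\Wb_j\|_F^2
&=2mh\sum_{i=1}^njy_i\,g_iF_j(\Wb_j,\xb_i)+\|\Delta\Wb_j\|_F^2\notag\\
&\le m\sum_{i\in I_j}\frac{2q_iF_j(\Wb_j,\xb_i)}{\|\xb_i\|_2^2}+\|\Delta\Wb_j\|_F^2 .\label{eq:euler}
\end{align}
The last term is $O(1/t^2)$ by Corollary~\ref{cor:rates}(b), and is therefore summable.

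Let $\bar\wb_j=\Wb_j^\top\one/m$. For $i\in I_j$, put $b_i=\la\bar\wb_j,\xb_i\ra=\frac1m\sum_ra_{j,r,i}$. Averaging \eqref{eq:drift} over $r$ gives
\[
\Delta b_i\ge(0.4\cdot0.98-0.6\cdot0.02)\,q_i=0.38q_i .
\]
Again by \eqref{eq:drift}, the difference $F_j(\Wb_j,\xb_i)-b_i=\frac1m\sum_r\sigma(-a_{j,r,i})$ increases in one step by at most $0.02q_i\le\Delta b_i/19$. Hence $0\le F_j(\Wb_j,\xb_i)\le\frac{20}{19}(b_i+D)$ for all $t$, with a constant $D\ge0$. Let $c_0=20/(19\cdot0.38)<2.8$. Since $2b_i\Delta b_i\le\Delta(b_i^2)$,
\[
2q_iF_j(\Wb_j,\xb_i)\le2c_0(b_i+D)\,\Delta b_i\le c_0\,\Delta\big(b_i^2+2Db_i\big).
\]
Insert this in \eqref{eq:euler} and sum over time. As $b_i=O(\log t)$, we obtain
\[
\|\Wb_j\|_F^2\le c_0\,m\sum_{i\in I_j}\Big\la\bar\wb_j,\frac{\xb_i}{\|\xb_i\|_2}\Big\ra^2+O(\log t).
\]
The Gram matrix of the unit vectors $\xb_i/\|\xb_i\|_2$ has absolute row sums, and hence spectral norm, at most $1+np/R_{\min}^2\le1.02$. So the sum above is at most $1.02\|\bar\wb_j\|_2^2$. Also $m\|\bar\wb_j\|_2^2=\|\Wb_j^\top\one/\sqrt m\|_2^2\le\|\Wb_j\|_2^2$. Therefore
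\[
\|\Wb_j^{(t)}\|_F^2\le3\|\Wb_j^{(t)}\|_2^2+O(\log t).
\]
Dividing by $\|\Wb_j^{(t)}\|_2^2=\Theta(\log^2t)$ proves the second item.
\end{proof}

\begin{remark}\label{rem:two}
Fix $s\in[0.4,0.5)$ and $\varepsilon\in(0,0.02]$. If $C$ is large enough in terms of $s$ and $\varepsilon$, then Lemma~\ref{lem:init} holds with $s$ in place of $0.4$, and \eqref{eq:step} holds with $\varepsilon$ in place of $0.02$. In the proof above, the numbers $0.38$, $20/19$ and $1.02$ become $s-\varepsilon$, $s/(s-\varepsilon)$ and $1+\varepsilon$. The resulting bound $s(1+\varepsilon)/(s-\varepsilon)^2$ tends to $2$ as $s\to1/2$ and $\varepsilon\to0$.
\end{remark}

\begin{remark}\label{rem:absent}
If no example has label $j$, then \eqref{eq:euler} shows that $\|\Wb_j^{(t)}\|_F$ is bounded, so the first item of Theorem~\ref{thm:relu} fails for that $j$. The second can fail too. Take $n=1$, $\xb_1=\mathbf e_1$, $y_1=-j$, $d=m$ large and $h\le\sigma_0$. Only the first column of $\Wb_j$ moves, and the magnitude of each of its entries never exceeds the larger of $h$ and its initial magnitude. By the usual norm estimates for a Gaussian matrix, with high probability $\|\Wb_j^{(t)}\|_F^2$ stays of order $\sigma_0^2m^2$ and $\|\Wb_j^{(t)}\|_2^2$ of order $\sigma_0^2m$. The stable rank thus stays of order $m$.
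\end{remark}

\end{document}
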